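\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cl}{\mathcal C^{\delta}_{p,q,L}(\R^n)}
\newcommand{\Np}{N_{\mathrm{Pic}}}
\newcommand{\Nr}{N_{\mathrm{rand}}}
\newcommand{\Nd}{N_{\mathrm{det}}}
\newcommand{\Nv}{N_{\mathrm{val}}}

\title{Random Jacobians Accelerate the Computation of\\ Fixed Points of Low-Distortion Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang and Ryu showed that deterministic methods cannot use derivatives to improve on Picard iteration for $q$-contractions. Their hard map conceals its fixed point behind a singular Jacobian. What if the Jacobian is well conditioned everywhere? We study maps of $\R^n$ whose Jacobians have all singular values in $[e^{-\delta}q,q]$. For every $\delta>0$, Picard iteration remains exactly optimal among deterministic methods. For randomized methods, with $\delta$ small, $q$ close to $1$, and $n$ large, we show that the optimal number of queries is asymptotically $\sin(\min\{\frac\delta2\log n,\frac\pi2\})$ times that of Picard iteration. The speedup can be nearly quadratic, and it ends at dimension $e^{\pi/\delta}$. Randomization without derivatives gives no speedup.
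\end{abstract}

\section{Introduction}

Let $F\colon\R^n\to\R^n$ be a $q$-contraction with fixed point $x_\star$. Starting from $x_0$, we wish to
\begin{equation}\label{eq:goal}
\text{find } x\in\R^n\quad\text{such that}\quad \|x-x_\star\|\le\varepsilon\|x_0-x_\star\|.
\end{equation}
Picard iteration $x_{t+1}=F(x_t)$ does this with $\lceil\Np\rceil$ queries, where
\[
\Np:=\frac{\log(1/\varepsilon)}{\log(1/q)}.
\]
Jang and Ryu~\cite{JR} proved that in high dimension no deterministic method is faster, even if each query returns $F(x),DF(x),\dots,D^pF(x)$.

Their construction flattens $F$, so that at each query the Jacobian annihilates all directions not yet discovered. One may ask whether this degeneracy is what makes derivatives useless. To exclude it, suppose that $F$ has \emph{distortion} at most $\delta$, meaning
\begin{equation}\label{eq:dist}
e^{-\delta}q\|u\|\le\|DF(x)u\|\le q\|u\|\qquad\text{for all }x,u\in\R^n.
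\end{equation}
If $\delta=0$, then $F$ is affine and one Jacobian solves the problem. If $\delta=\infty$, we are in the setting of~\cite{JR}. Unlike a Lipschitz bound on $D^pF$, condition~\eqref{eq:dist} is invariant under rescaling, so it is not weakened by moving $x_\star$ far away.

In this paper, we determine how the complexity passes from one extreme to the other. The answer depends on whether the method is randomized and, logarithmically, on the dimension.

\paragraph{Contributions.}
First, for every $\delta>0$, no deterministic finite-order method improves even the leading constant in the rate $q^N$. The dimension required does not depend on $\delta$ (Theorem~\ref{thm:lower}). This strengthens the error bound of~\cite{JR} to maps of arbitrarily small distortion.

Our main result concerns randomized methods. Let $\Nr$, $\Nd$, and $\Nv$ be the query complexities of~\eqref{eq:goal} under~\eqref{eq:dist} for randomized $p$-th order methods, deterministic $p$-th order methods, and randomized methods that see only values of $F$. Along any sequence of parameters with
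\begin{equation}\label{eq:regime}
\delta\to0,\qquad\varepsilon\to0,\qquad1-q\le\delta^2,\qquad\log\frac1{\varepsilon(1-q)}=o(\log n),
\end{equation}
we prove (Corollary~\ref{cor:lower} and Theorem~\ref{thm:main}) that
\begin{equation}\label{eq:main}
\boxed{\ \Nr\sim\sin\Big(\min\Big\{\frac\delta2\log n,\ \frac\pi2\Big\}\Big)\,\Np,\qquad\Nd\sim\Nv\sim\Np.\ }
\end{equation}
So Picard iteration can be accelerated when $n\le e^{(\pi-\eta)/\delta}$ for a fixed $\eta>0$, and it cannot when $n\ge e^{\pi/\delta}$. The optimal method uses only first derivatives and needs no bound on their modulus of continuity.

Since~\eqref{eq:main} holds along every such sequence, it holds up to any prescribed factor $1\pm\eta$ once $\delta,\varepsilon$ are small, $1-q\le\delta^2$, and $n$ exceeds a sufficiently large fixed power of $1/(\varepsilon(1-q))$. For example, let $\kappa=1/(1-q)$, $\delta=\kappa^{-1/2}$, $\varepsilon=1/\kappa$, and $n=\lceil\kappa^A\rceil$ for a large constant $A$. Then
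\[
\Nr=\Theta(\sqrt\kappa\log^2\kappa),\qquad\Nd,\ \Nv=\Theta(\kappa\log\kappa).
\]

\subsection{Proof sketch}

A map of small distortion cannot flatten a direction, but it can turn it. The planar spiral $z\mapsto ze^{\mathrm i\delta\log|z|}$ has condition number about $e^\delta$ and turns by $\delta$ radians each time the scale changes by a factor $e$. We show that, to first order in $\delta$, no map turns faster in any dimension.

A deterministic query sees only the infinitesimal scale, so a right angle can be hidden from it inside a long spiral. The mean Jacobian over a Gaussian cloud of radius $R$, on the other hand, sees the scale $R/\sqrt n$. Between that scale and $R$, the map can turn by only
\[
\alpha:=\frac\delta2\log n.
\]
Sampling Jacobians therefore yields an orthogonal matrix that predicts the increments of $F$ to within about this angle.

It remains to find what such a prediction is worth. For $s>0$, define $r=r(q,s)\in(0,1)$ by
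\begin{equation}\label{eq:rate}
s\,(r^{-1}-r)=q^{-1}-q.
\end{equation}
We give a two-step method whose linear rate is essentially $r(q,\sin\alpha)$. Conversely, we alternate hidden spirals with known rotations to build a chain whose fixed point decays at this same rate, and of which each query reveals one link.

\subsection{Prior work}

\paragraph{Fixed-point oracle complexity.}
Exact residual bounds for value oracles are due to Park and Ryu~\cite{PR}. The closest work to ours is~\cite{JR}, whose chain and resisting oracle we adapt. Subsequent papers found the optimal higher-order rates for monotone problems in terms of the Lipschitz constant of the highest derivative~\cite{ZW,ZC,JY}. In particular, Jiang and Yoon~\cite{JY} settled the deterministic complexity of smooth nonexpansive problems up to logarithms. Those gains disappear when the Lipschitz constant or the initial distance is large, whereas~\eqref{eq:main} involves neither. Hiding a chain from randomized methods by drawing its directions at random is standard~\cite{CDHS}, as is Gaussian smoothing~\cite{DBW}.

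\paragraph{Near-isometries.}
The rigidity of maps with small strain goes back to John~\cite{John}. Matou\v skov\'a~\cite{Mat} showed that it deteriorates with the dimension. Kalton~\cite{Kal} proved that a $\delta$-quasi-isometry of the unit ball of $\R^n$ is within $O(\delta(1+\log n))$ of an isometry and that this order is sharp, which is the geometric precedent for our parameter $\alpha$. Sharp rotation bounds in the plane, with spirals as extremal maps, are due to Gutlyanski\u\i\ and Martio~\cite{GM}. We need the leading constant in $\R^n$, for an isometry computable from few queries, and we prove the required estimates directly.

\paragraph{Shifted unitary systems.}
For $\delta=0$, the value-oracle problem is a shifted orthogonal linear system. Short recurrences for such systems are classical~\cite{JaRe}, and restricted Krylov methods are known to have worst-case rate $q$ on them~\cite{DS}. See~\cite{CE} for recent matrix-vector lower bounds; Proposition~\ref{prop:value} is a simple bound of that type. Our chain borrows the two-layer pattern of CMV matrices~\cite{CMV}, and our method is modeled on relaxed Peaceman--Rachford splitting~\cite{LM}.

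\subsection{Notation and definitions}

Norms are Euclidean or operator norms, and $\angle(u,v)\in[0,\pi]$ is the angle between nonzero vectors. The letter $C$ denotes absolute constants, and $a\sim b$ means $a/b\to1$.

For $p\ge1$, $q\in(0,1)$, $L>0$, and $\delta\in(0,1]$, let $\Cl$ be the class of $C^p$ maps satisfying~\eqref{eq:dist} and $\mathrm{Lip}(D^pF)\le L$. By Hadamard's global inverse theorem, $\Phi:=F/q$ is then a diffeomorphism of $\R^n$, and
\begin{equation}\label{eq:bilip}
e^{-\delta}\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le\|x-x'\|.
\end{equation}

A \emph{$p$-th order method} computes $x_t$ from the parameters, $x_0$, and the answers $\{D^kF(x_j)\}_{k=0}^p$ for $j<t$. A \emph{randomized} method also uses an independent random seed. Each of $\Nr,\Nd,\Nv$ is the least $N$ for which some method of the corresponding type has $x_N$ satisfying~\eqref{eq:goal} with probability at least $2/3$, for every $F\in\Cl$. All three are at most $\lceil\Np\rceil$.

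Equation~\eqref{eq:rate} reads $s\sinh\log(1/r)=\sinh\log(1/q)$. Hence $r(q,1)=q$, $r(q,s)\le q$ for $s\le1$, and
\begin{equation}\label{eq:rasym}
\log(1/r)\sim s^{-1}\log(1/q)\qquad\text{if }q\to1\text{ and }(1-q)/s\to0.
\end{equation}
We also use the standard bound $\Pr(|\ip zv|>t\|z\|)\le2e^{-dt^2/2}$ for $v$ uniform on the unit sphere of a $d$-dimensional subspace and $z$ fixed.

\paragraph{Organization.}
Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the matching method. Section~\ref{sec:concl} lists what remains open.

\section{Lower bounds for low-distortion contractions}\label{sec:lower}

One construction handles both deterministic and randomized methods.

\begin{theorem}\label{thm:lower}
Let $p,N\ge1$, $q\in(0,1)$, $L>0$, $\delta\in(0,1]$, $\eta\in(0,\frac15)$, and $\alpha_0\in(0,\frac\pi2]$. Set
\[
r:=r(q,\sin\alpha_0),\qquad m:=N+\Big\lceil\frac{\log(3/(\eta(1-q)))}{\log(1/r)}\Big\rceil,\qquad\nu:=\frac{\eta\delta(1-q)r^N}6.
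\]
Consider a $p$-th order method on $\R^n$ started at $x_0$, and assume that either
\begin{enumerate}[label=(\alph*)]
\item it is deterministic and $n\ge2(m+1)(2N+3)$, or
\item it is randomized and $n\ge10^5m^3\nu^{-2}\exp\big(\frac{2\alpha_0}{(1-\eta)\delta}\big)$.
\end{enumerate}
Then there is $F\in\Cl$ such that
\[
\|x_N-x_\star\|\ge(1-5\eta)\,r^N\|x_0-x_\star\|>0,
\]
with probability at least $1/2$ in case (b).
\end{theorem}

Taking $\alpha_0=\pi/2$ gives $r=q$, so case (a) shows that Picard iteration is exactly optimal among deterministic methods for every $\delta>0$. Methods without derivatives are already defeated by affine maps.

\begin{proposition}\label{prop:value}
Under~\eqref{eq:regime}, $\Nv\sim\Np$.
\end{proposition}

\begin{corollary}\label{cor:lower}
Under~\eqref{eq:regime}, $\Nd\sim\Nv\sim\Np$ and $\Nr\ge(1-o(1))\sin(\min\{\alpha,\frac\pi2\})\Np$.
\end{corollary}

\begin{proof}
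Fix $\eta$, take $\alpha_0=\min\{(1-2\eta)\alpha,\pi/2\}$, and let $N$ be the largest integer with $(1-5\eta)r^N>\varepsilon$. Since $1-q\le\delta^2=o(\sin\alpha_0)$, \eqref{eq:rasym} gives $N\sim\Np\sin\alpha_0$. Both $m$ and $1/\nu$ are $n^{o(1)}$, and the exponential in (b) is at most $n^{(1-2\eta)/(1-\eta)}$. So (b) eventually holds, and $\Nr>N$. By concavity, $\sin\alpha_0\ge(1-2\eta)\sin(\min\{\alpha,\pi/2\})$. Now let $\eta\to0$. For $\Nd$, argue in the same way with $\alpha_0=\pi/2$ and (a).
\end{proof}

We now construct the hard instance. Throughout, $\gamma:=(1-\eta)\delta$ and $\Lambda:=1+\alpha_0/\gamma$.

\subsection{An auxiliary planar map}

The following map replaces the flat scalar function of~\cite{JR}. It is a multiple of the identity near the origin and is close to a rotation far from it.

\begin{lemma}\label{lem:planar}
There is a $C^\infty$ map $\varphi\colon\mathbb C\to\mathbb C$ such that:
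\begin{enumerate}[label=(\roman*)]
\item the singular values of the real Jacobian $D\varphi(z)$ lie in $[e^{-\gamma},1]$,
\item $\varphi(z)=e^{-\gamma/2}z$ for $|z|\le e^{-\Lambda}$,
\item $\varphi(z)=e^{\mathrm i\alpha_0}(z-kz/|z|)$ for $|z|\ge2$, with a constant $k\in[0,2]$,
\item $|\varphi(z)-e^{\mathrm i\alpha_0}z|\le2$ and $|\varphi(z)-D\varphi(z)z|\le4$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\gamma\Lambda>\alpha_0$, there is a smooth $\chi$ with $0\le\chi'\le\gamma$ that equals $0$ on $(-\infty,-\Lambda]$ and $\alpha_0$ on $[0,\infty)$. Take a smooth $\varrho$ with $\varrho(t)=e^{-\gamma/2}t$ on $[0,1]$, with $e^{-\gamma/2}\le\varrho'\le1$ everywhere, and with $\varrho'=1$ on $[2,\infty)$. Define
\[
\varphi(te^{\mathrm i\vartheta}):=\varrho(t)\,e^{\mathrm i(\vartheta+\chi(\log t))}.
\]
Then (ii) and (iii) hold. In polar frames, the Jacobian for $t\le1$ is $e^{-\gamma/2}\left(\begin{smallmatrix}1&0\\ \chi'&1\end{smallmatrix}\right)$, with singular values $\exp(-\gamma/2\pm\operatorname{arcsinh}(\chi'/2))$. For $t\ge1$ it is $\operatorname{diag}(\varrho',\varrho/t)$. This gives (i). The first bound in (iv) follows from $|\varphi(z)|\le|z|$ when $t\le1$, and from $0\le t-\varrho(t)\le2$ otherwise. The second follows from (i) when $t\le2$, and from (iii) otherwise.
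\end{proof}

\subsection{The spiral chain}

Let $d:=\lfloor n/(2m+2)\rfloor$. Split the first $(2m+2)d$ coordinates into blocks of size $d$, numbered $0,\dots,2m+1$. Given unit vectors $v_0,\dots,v_m\in\R^d$, let $e_i$ and $e_i'$ be the copies of $v_i$ in blocks $2i$ and $2i+1$. For $1\le i\le m$, let $P_i$ be the orthogonal projection onto $\mathrm{span}\{e'_{i-1},e_i\}$. We identify this plane with $\mathbb C$ by $e'_{i-1}\leftrightarrow1$ and $e_i\leftrightarrow\mathrm i$. Set $\lambda:=\nu/(4\sqrt m)$, $\ell(x):=\lambda\sqrt{1+\|x\|^2}$, and
\begin{equation}\label{eq:Sigma}
\Sigma(x):=e^{-\gamma/2}x+\sum_{i=1}^m\Big[\ell(x)\,\varphi\Big(\frac{P_ix}{\ell(x)}\Big)-e^{-\gamma/2}P_ix\Big].
\end{equation}
Its linear proxy $V$ rotates each of the $m$ planes by $\alpha_0$ and multiplies their orthogonal complement by $e^{-\gamma/2}$.

With $c=\cos\alpha_0$ and $s=\sin\alpha_0$, the matrix
\[
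H:=\begin{pmatrix}c&s/r\\-sr&c\end{pmatrix}
\]
has determinant $1$ and squared Frobenius norm $2+s^2(r^{-1}-r)^2=q^{-2}+q^2$. Its singular values are therefore $1/q$ and $q$. So we can choose $\xi\in\R^2$ with $\|\xi\|^2=1-r^2$ and a planar rotation $U_0$ with $qU_0H\xi=\xi$. Let $U$ act as $U_0\otimes I_d$ on each pair of blocks $(2i,2i+1)$ and as the identity on the remaining coordinates. Note that $U$ does not depend on the $v_i$. Finally, define
\[
\bar x:=\sum_{i=0}^mr^i(\xi_1e_i+\xi_2e_i'),\qquad F(x):=b+\frac q{1+\nu}\,U\Sigma(x),
\]
where $b$ is the component of $\bar x-qUV\bar x$ in $\mathrm{span}\{e_0,e_0'\}$. The vector $b$ depends on $v_0$ only.

\begin{lemma}\label{lem:chain}
The map $F$ satisfies~\eqref{eq:dist}, its derivative $D^{p+1}F$ is bounded independently of the $v_i$, and its fixed point satisfies $\|x_\star-\bar x\|\le2\eta r^N$.
\end{lemma}

\begin{proof}
Write $z_i=P_ix/\ell(x)$. Then $D\Sigma(x)$ is a block-diagonal matrix with blocks $D\varphi(z_i)$ and $e^{-\gamma/2}I$, plus
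\[
\sum_{i=1}^m\big(\varphi(z_i)-D\varphi(z_i)z_i\big)\nabla\ell(x)^\top.
\]
The planes are orthogonal, so this term has norm at most $4\sqrt m\lambda=\nu$. The singular values of $D\Sigma$ thus lie in $[e^{-\gamma}-\nu,1+\nu]$. Since $e^{-\gamma}-e^{-\delta}\ge\eta\delta/3\ge2\nu$, we obtain~\eqref{eq:dist}.

The map $(z,\ell)\mapsto\ell\varphi(z/\ell)$ is homogeneous of degree one and, by (iii), extends smoothly to $\{\ell\ge0\}\setminus\{(0,0)\}$. Its derivatives of each positive order are therefore bounded on $\{\ell\ge\lambda\}$. The function $\ell(x)$ also has bounded derivatives of each positive order, which gives the second claim.

For $0<i<m$, the coordinates of $V\bar x$ along $(e_i,e_i')$ are $r^iH\xi$. Hence $\bar x-qUV\bar x-b$ lies in $\mathrm{span}\{e_m,e_m'\}$. Its coordinates there are $r^m\big(\xi-qU_0((H\xi)_1,e^{-\gamma/2}\xi_2)^\top\big)$, of norm at most $3r^m$. Since $\|\bar x\|\le1$, (iv) gives $\|\Sigma(\bar x)-V\bar x\|\le2\sqrt m\,\ell(\bar x)\le\nu$. Therefore
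\[
(1-q)\|x_\star-\bar x\|\le\|F(\bar x)-\bar x\|\le3r^m+2\nu\le2\eta(1-q)r^N.\qedhere
\]
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $F$ by $x_0+TF((\cdot-x_0)/T)$ preserves~\eqref{eq:dist} and relative errors, and it divides $\mathrm{Lip}(D^pF)$ by $T^p$. By Lemma~\ref{lem:chain}, a suitable $T$ can be fixed in advance. We may thus take $x_0=0$ and ignore $L$.

Let $F_t$ be defined like $F$, with the sum in~\eqref{eq:Sigma} restricted to $i\le t$. It depends only on $v_0,\dots,v_t$. Run the method, answering the query $x_t$ according to $F_t$. Then $x_t$ depends only on the seed and $v_0,\dots,v_{t-1}$. We arrange that
\begin{equation}\label{eq:blind}
|\ip{x_t}{e_i}|,\ |\ip{x_t}{e_i'}|\le\tfrac12\lambda e^{-\Lambda}\|x_t\|\qquad(0\le t\le N,\ t\le i\le m).
\end{equation}
In case (a), choose each $v_i$ in turn orthogonal to blocks $2i$ and $2i+1$ of $x_0,\dots,x_{\min\{i,N\}}$. This is possible because $d\ge2N+3$. In case (b), draw the $v_i$ independently and uniformly from the sphere. Since $d\ge n/(8m)$, \eqref{eq:blind} fails with probability at most
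\[
8m^2\exp(-d\lambda^2e^{-2\Lambda}/8)\le8m^2e^{-10m}\le\tfrac12.
\]
By averaging, some fixed choice of the $v_i$ gives~\eqref{eq:blind} with probability at least $1/2$ over the seed.

Assume~\eqref{eq:blind}. For $i>t$ we have $\|P_ix_t\|<e^{-\Lambda}\ell(x_t)$, so the $i$-th term of~\eqref{eq:Sigma} vanishes near $x_t$ by (ii). Thus $F=F_t$ near $x_t$, and the simulated run is the true run on $F$.

Note that $0<\|x_\star\|\le1+2\eta$, where positivity holds because $\|\bar x\|\ge1-r^{m+1}>2\eta$. If $\|x_N\|\ge3$, then $\|x_N-x_\star\|\ge1$. Otherwise, project onto $\mathrm{span}\{e_i,e_i':i\ge N\}$. The projection of $\bar x$ has norm at least $r^N-r^{m+1}$, and that of $x_N$ has norm at most $\frac32\lambda\sqrt{2m}\le\nu$. Since $r^{m+1}+\nu\le\eta r^N$, Lemma~\ref{lem:chain} gives, in both cases,
\[
\|x_N-x_\star\|\ge(1-3\eta)r^N\ge(1-5\eta)r^N\|x_\star\|.\qedhere
\]
\end{proof}

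\begin{proof}[Proof of Proposition~\ref{prop:value}]
Fix $\eta\in(0,1)$ and set $N=\lfloor(1-\eta)\Np\rfloor$, $m=\lceil(\log n)/(1-q)\rceil$, and $T=N+m+1=n^{o(1)}$. Take $x_0=0$ and $F(x)=b+qWx$, with $b$ a fixed unit vector and $W$ a Haar orthogonal matrix. Write $z_k=W^kb$, so that $x_\star=\sum_{k\ge0}q^kz_k$.

Condition on the seed. Apply Gram--Schmidt to $x_0,\dots,x_{N-1},z_0,\dots,z_m$, inserting a new orthogonal unit vector at each linear dependence, to obtain $u_1,\dots,u_T$. Put $w_j=Wu_j$. Given $w_1,\dots,w_{j-1}$, the vector $u_j$ is determined and $w_j$ is uniform on the unit sphere of $\{w_1,\dots,w_{j-1}\}^\perp$. So with probability $1-o(1)$, for all $j$,
\[
|\ip{w_j}b|\le n^{-1/3},\qquad|\ip{w_j}{u_i}|\le n^{-1/3}\ \ (i\le j),\qquad|\ip{w_j}{x_N}|\le n^{-1/3}\|x_N\|\ \ (j>N).
\]
Let $\Pi_k$ project onto $\mathrm{span}\{u_1,\dots,u_k\}$. For $k\le m$,
\[
z_{k+1}=W\Pi_kz_k+\sum_{j>k}\ip{u_j}{z_k}w_j.
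\]
By induction, $\|\Pi_kz_k\|\le kTn^{-1/3}$. The same identity then gives $|\ip b{z_{k+1}}|\le T^2n^{-1/3}$ and, for $k\ge N$, $|\ip{x_N}{z_{k+1}}|\le T^2n^{-1/3}\|x_N\|$. In particular, $z_0,\dots,z_m$ are orthonormal up to errors $n^{-1/3+o(1)}$.

Let $z=\sum_{k=N+1}^mq^kz_k$. As $q^m\le1/n$ and $q^N=n^{-o(1)}$, we have $\|z\|\sim q^{N+1}\|x_\star\|$. If $\|x_N\|>2\|x_\star\|$, then~\eqref{eq:goal} fails. Otherwise $\ip{x_\star-x_N}z\sim\|z\|^2$, so $\|x_N-x_\star\|\ge(1-o(1))q^{N+1}\|x_\star\|$. Since $q^{N+1}/\varepsilon\to\infty$, \eqref{eq:goal} fails again. Averaging over $W$ gives $\Nv>N$ eventually.
\end{proof}

\section{A matching randomized method}\label{sec:upper}

In this section, we show that the randomized bound of Corollary~\ref{cor:lower} is attained.

\begin{theorem}\label{thm:main}
For every $p\ge1$ and $L>0$, under~\eqref{eq:regime},
\[
\Nr\sim\sin\big(\min\{\tfrac\delta2\log n,\tfrac\pi2\}\big)\Np.
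\]
The upper bound holds for all $C^1$ maps satisfying~\eqref{eq:dist}. It uses at most $\lceil\delta^{-1}\log n\rceil$ Jacobians, and otherwise only values of $F$.
\end{theorem}

We first bound how fast $F$ can turn, then extract an orthogonal model from sampled Jacobians, and finally give an iteration that exploits the model.

\subsection{Rotation across scales}

For $x\in\R^n$ and $t>0$, let $\Phi_{x,t}(v):=(\Phi(x+tv)-\Phi(x))/t$. This map is onto, fixes $0$, and satisfies~\eqref{eq:bilip}. In this subsection, $n\ge2$ and all implied constants are absolute. The first lemma is a standard kind of estimate for near-isometries.

\begin{lemma}\label{lem:linear}
Let $f\colon\R^n\to\R^n$ be onto, fix $0$, and satisfy~\eqref{eq:bilip}. If $\|z_i\|\le D$ for all $i$, then $\ip{f(z_i)}{f(z_j)}=\ip{z_i}{z_j}+O(\delta D^2)$. If also $\sum_it_iz_i=0$, then
\[
\Big\|\sum_it_if(z_i)\Big\|\le C\delta D\sum_i|t_i|.
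\]
\end{lemma}

\begin{proof}
The first claim follows by polarization. For the second, suppose $y=\sum_it_if(z_i)\ne0$ and choose $z$ with $f(z)=Dy/\|y\|$. Then $\|z\|\le e^\delta D$, and
\[
D\|y\|=\sum_it_i\ip{f(z_i)}{f(z)}=\Big\langle\sum_it_iz_i,z\Big\rangle+O\Big(\delta D^2\sum_i|t_i|\Big).\qedhere
\]
\end{proof}

For a unit vector $v$, the lemma gives $f(\tau v)/\tau=f(v)+O(\delta)$ for $\tau\in[\frac12,1]$, and $f(z+v)-f(z)=f(v)+O(\delta(1+\|z\|))$. Iterating the first relation, we obtain
\begin{align}
\|\Phi_{x,t}(v)-\Phi_{x,t'}(v)\|&\le C\delta\big(1+|\log(t/t')|\big),\label{eq:scale}\\
\|\Phi_{x,t}(v)-\Phi_{x',t}(v)\|&\le C\delta\big(1+\|x-x'\|/t\big).\label{eq:shift}
\end{align}
The next lemma identifies the leading constant in~\eqref{eq:scale}.

\begin{lemma}\label{lem:twist}
For every unit vector $v$ and $0<t'\le t$,
\[
\angle\big(\Phi_{x,t}(v),\Phi_{x,t'}(v)\big)\le(1+C\delta^{1/3})\,\delta\log(t/t')+C\delta.
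\]
\end{lemma}

\begin{proof}
Let $1\le l\le\delta^{-1/3}$ be an integer. Put $h=1/l$, $k=l^2$, $t_j=te^{-jh}$, $f_j=\Phi_{x,t_j}$, and $y=f_k(v)-f_0(v)$. We claim that
\begin{equation}\label{eq:block}
\|y\|\le\delta(l+C).
\end{equation}

Fix a unit vector $w\perp v$ and let $v_\vartheta=v\cos\vartheta+w\sin\vartheta$. Let $a_j\cos\vartheta+b_j\sin\vartheta$ be the first Fourier harmonic of $\vartheta\mapsto f_j(v_\vartheta)$. By Lemma~\ref{lem:linear}, $a_j=f_j(v)+O(\delta)$, $b_j=f_j(w)+O(\delta)$, and $f_j(v_\vartheta)$ differs from this harmonic by $O(\delta)$. Define
\[
\omega_{i,j}:=\ip{a_i}{b_j}-\ip{b_i}{a_j},\qquad I_j(\tau):=\frac1{2\pi}\int_0^{2\pi}\ip{f_j(v_\vartheta)}{f_{j+1}(v_{\vartheta+\tau})}\,d\vartheta.
\]
Orthogonality of harmonics gives $I_j(h)-I_j(-h)=\omega_{j,j+1}\sin h+O(\delta^2)$.

The two points $x+t_{j+1}v_{\vartheta\pm h}$ have the same squared distance $2t_jt_{j+1}(\cosh h-\cos h)$ from $x+t_jv_\vartheta$. After applying $\Phi$, the two squared distances differ by at most $2\delta$ times this number. Expanding the squares and averaging over $\vartheta$ yields $|I_j(h)-I_j(-h)|\le2\delta(\cosh h-\cos h)$. Hence
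\[
|\omega_{j,j+1}|\le2\delta h+O(\delta h^3+\delta^2l).
\]
By~\eqref{eq:scale}, for $j\le k$ the pair $(a_j,b_j)$ is within $O(\delta l)$ of $(a_0,b_0)$ and within $O(\delta)$ of $(a_{j+1},b_{j+1})$. Since $\omega$ is an antisymmetric bilinear form in these pairs, $\omega_{j,j+1}=\omega_{0,j+1}-\omega_{0,j}+O(\delta^2l)$. Summing over $j<k$ and using $\delta l^3\le1$ gives
\[
|\omega_{0,k}|\le2\delta l+O(\delta).
\]
The numbers $\ip{a_0}{b_0}$, $\ip{a_k}{b_k}$, and $\ip{a_k-a_0}{b_k-b_0}$ are all $O(\delta)$, and thus so is $\ip{a_0}{b_k}+\ip{b_0}{a_k}$. It follows that $\omega_{0,k}=-2\ip{f_0(w)}y+O(\delta)$, and therefore
\[
|\ip{f_0(w)}y|\le\delta l+O(\delta)\qquad\text{for every unit }w\perp v.
\]
Moreover, $2\ip{f_0(v)}y=\|f_k(v)\|^2-\|f_0(v)\|^2-\|y\|^2=O(\delta)$. If $y\ne0$, write $y/\|y\|=f_0(\tau_1v+\tau_2w)$ with a unit $w\perp v$ and $|\tau_1|,|\tau_2|\le e^\delta$. Lemma~\ref{lem:linear} then gives $\|y\|\le e^\delta\delta l+O(\delta)$, which proves~\eqref{eq:block}.

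Since $\|f_j(v)\|=1-O(\delta)$ and $(\delta l)^3\le\delta$, the angle between $f_0(v)$ and $f_k(v)$ is also at most $\delta(l+C)$. Finally, cut $[\log t',\log t]$ into intervals of length $\lfloor\delta^{-1/3}\rfloor$, at most one shorter interval of integer length, and a remainder of length below $1$. Use~\eqref{eq:scale} on the remainder and add the angles.
\end{proof}

\subsection{An orthogonal model from sampled Jacobians}

Given $R>0$, let $M:=\lceil\delta^{-1}\log n\rceil$, draw independent standard Gaussian vectors $g_1,\dots,g_M$, and form the polar decomposition
\[
\widehat J:=\frac1M\sum_{i=1}^MD\Phi\Big(x_0+\frac R{\sqrt n}g_i\Big)=UP,\qquad U\text{ orthogonal},\quad0\preceq P\preceq I.
\]

\begin{lemma}\label{lem:model}
Assume~\eqref{eq:regime} and $\alpha\to\alpha_\infty\in[0,\pi/2)$. Eventually, with probability at least $1-2/n$, all distinct $x,x'$ within distance $R$ of $x_0$ satisfy
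\[
\angle\big(F(x)-F(x'),\,U(x-x')\big)\le(1+o(1))\alpha+C\delta\log\frac{2R}{\|x-x'\|}.
\]
The $o(1)$ term is uniform in $F$, $x_0$, and $R$.
\end{lemma}

\begin{proof}
By~\eqref{eq:regime}, $\delta\log(1/\delta)=o(\alpha)$. Let $f=\Phi_{x_0,R}$. In view of~\eqref{eq:scale} and~\eqref{eq:shift}, it suffices to show that $\angle(f(v),Uv)\le(1+o(1))\alpha$ for all unit $v$.

\emph{Step 1: the mean Jacobian.} Let $Y=x_0+Rg_1/\sqrt n$, $J=\E D\Phi(Y)$, and $t=\delta R/\sqrt n$. For $0\le\tau\le t$, the densities of $Y+\tau v$ and $Y$ are within $\delta$ in $L^1$. Since $\Phi_{Y,t}(v)=\frac1t\int_0^tD\Phi(Y+\tau v)v\,d\tau$, we get $\|\E\Phi_{Y,t}(v)-Jv\|\le\delta$. By Lemma~\ref{lem:twist} and~\eqref{eq:shift},
\[
\angle\big(\Phi_{Y,t}(v),f(v)\big)\le(1+C\delta^{1/3})\,\delta\log\frac{\sqrt n}\delta+C\delta\Big(1+\frac{\|g_1\|}{\sqrt n}\Big)=:\alpha+Z,
\]
where $Z\ge0$ and $\E Z=o(\alpha)$. Both vectors have length $1-O(\delta)$. Taking expectations, we find for every unit $v$ that
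\begin{equation}\label{eq:J}
\|Jv-f(v)\|\le\alpha+o(\alpha),\qquad\ip{Jv}{f(v)}\ge\cos\alpha-o(\alpha).
\end{equation}

\emph{Step 2: sampling.} We use the matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp}. It states that if $X_1,\dots,X_M$ are i.i.d.\ centered $n\times n$ matrices with $\|X_i\|\le2$ and $\|\E X_i^\top X_i\|,\|\E X_iX_i^\top\|\le\sigma^2$, then
\[
\Pr\Big(\Big\|\frac1M\sum_iX_i\Big\|\ge\tau\Big)\le2n\exp\Big(-\frac{M\tau^2/2}{\sigma^2+2\tau/3}\Big).
\]
For $X=D\Phi(Y)-J$ we have $\E X^\top X\preceq I-J^\top J$ and $\E XX^\top\preceq I-JJ^\top$, so~\eqref{eq:J} allows $\sigma^2=3\alpha$. Taking $\tau=4\sqrt{\alpha\delta}=o(\alpha)$ shows that, with probability at least $1-2/n$, \eqref{eq:J} also holds for $\widehat J$.

\emph{Step 3: the polar factor.} If $\alpha_\infty=0$, the second bound in~\eqref{eq:J} shows that all singular values of $\widehat J$ are $1-o(\alpha)$. Then $\|U-\widehat J\|=o(\alpha)$, and the first bound finishes the proof.

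Suppose $\alpha_\infty>0$. Let $\psi=U^\top f$, and let $\mu=\min_{\|v\|=1}\ip v{\psi(v)}$ be attained at $v$. We must show $\mu\ge\cos\alpha-o(1)$. Put $v'=\psi^{-1}(v)$, so that $\|v'\|=1+O(\delta)$. For a unit $w$ and $z=v+\tau w$ with $|\tau|\le\frac12$, Lemma~\ref{lem:linear} gives
\[
\ip z{\psi(z)}\ge\mu\|z\|^2-O(\delta),\quad\psi(z)=\psi(v)+\tau\psi(w)+O(\delta),\quad\ip v{\psi(w)}=\ip{v'}w+O(\delta).
\]
Combining these, $\tau\ip w{\psi(v)+v'-2\mu v}+2\tau^2\ge-O(\delta)$. With $\tau=\pm\sqrt\delta$ we obtain $\psi(v)+v'=2\mu v+O(\sqrt\delta)$. As $P$ is symmetric and $\ip{Pz}{\psi(z)}=\ip{\widehat Jz}{f(z)}$,
\[
2\mu\ip{Pv}v=\ip{Pv}{\psi(v)}+\ip{Pv'}{\psi(v')}+o(1)\ge2\cos\alpha-o(1).
\]
The right side is eventually positive and $0\le\ip{Pv}v\le1$, so $\mu\ge\cos\alpha-o(1)$.
\end{proof}

\subsection{A two-step method}

Let $U$ be orthogonal, and let $c\in[0,1]$, $s\in(0,2]$, and $\theta\in(0,\frac14]$. Set
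\[
G:=U^\top F/q,\qquad r:=r(q,s),\qquad\beta:=qr,\qquad h:=q+s/r=q^{-1}+rs,
\]
where the last equality is~\eqref{eq:rate}. The matrix $Q:=(hI-cU^\top)(hU^\top-cI)^{-1}$ is well defined because $h>1$. It is orthogonal because $\|(hI-cU^\top)z\|=\|(hU^\top-cI)z\|$ for all $z$. With $x_{-1}:=x_0$, write
\[
A_k:=sx_k+\beta\big(x_{k-1}-cG(x_{k-1})\big),\qquad B_k:=G(x_k)-cx_k+\beta sG(x_{k-1}).
\]
The method is
\begin{equation}\label{eq:method}
A_{k+1}=\theta A_k+(1-\theta)\,rQB_k,\qquad k=0,1,\dots
\end{equation}
This determines $x_{k+1}$ explicitly from one new value of $F$. The small relaxation $\theta$ serves to absorb the nonlinearity of $F$, which may be much larger than $1-q$.

\begin{lemma}\label{lem:method}
Let $N\ge1$, $\rho:=\sqrt{\theta+(1-\theta)r^2}$, $D:=\|x_0-x_\star\|$, and $\zeta:=sD\rho^N/\sqrt N$. Suppose that $2\delta\le\theta^3s$ and
\begin{equation}\label{eq:hyp}
\big\|x-x'-c\big(G(x)-G(x')\big)\big\|^2\le(1-\theta)^2s^2\|x-x'\|^2+\zeta^2
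\end{equation}
for all $x,x'$ within distance $6\theta^{-2}D$ of $x_\star$. Then $\|x_k-x_\star\|\le6\theta^{-2}\rho^kD$ for $0\le k\le N$.
\end{lemma}

\begin{proof}
Let $u_k=x_k-x_\star$, $y_k=G(x_k)-G(x_\star)$, $d_k=u_k-u_{k-1}$, and
\[
a_k=su_k+\beta(u_{k-1}-cy_{k-1}),\qquad b_k=y_k-cu_k+\beta sy_{k-1}.
\]
Since $G(x_\star)=U^\top x_\star/q$, we have $A_k-a_k=r(hI-cU^\top)x_\star$ and $B_k-b_k=(hU^\top-cI)x_\star$. Hence $a_{k+1}=\theta a_k+(1-\theta)rQb_k$, and so
\begin{equation}\label{eq:one}
\|a_{k+1}\|^2\le\theta\|a_k\|^2+(1-\theta)r^2\|b_k\|^2-\theta\|a_{k+1}-a_k\|^2.
\end{equation}
Put $E_k:=s^2\|y_k\|^2-\|u_k-cy_k\|^2$. Expanding the squares gives the identity
\begin{align*}
\|a_k\|^2-\|b_k\|^2={}&E_k-\beta^2E_{k-1}+(1+s^2-c^2)\big(\|u_k\|^2-\|y_k\|^2\big)\\
&+2s\beta\big(\ip{u_k}{u_{k-1}}-\ip{y_k}{y_{k-1}}\big).
\end{align*}
The map $G$ satisfies~\eqref{eq:bilip}. Thus $\|y_j\|\le\|u_j\|$, and by polarization
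\[
2\big(\ip{u_k}{u_{k-1}}-\ip{y_k}{y_{k-1}}\big)\ge\|y_k-y_{k-1}\|^2-\|d_k\|^2\ge-2\delta\|d_k\|^2.
\]
Consequently,
\begin{equation}\label{eq:two}
\|b_k\|^2+E_k\le\|a_k\|^2+\beta^2E_{k-1}+2s\delta\|d_k\|^2.
\end{equation}

We argue by induction. The claim holds at $k=0$. Suppose it holds up to some $k<N$, so that~\eqref{eq:hyp} applies to $x_\star,x_{-1},\dots,x_k$. Since $e^{-\delta}\ge1-\theta$, we get $E_j+\zeta^2\ge0$ for $j\le k$. Also $sd_{k+1}=(a_{k+1}-a_k)-\beta(d_k-c(y_k-y_{k-1}))$, so Young's inequality and~\eqref{eq:hyp} give
\begin{equation}\label{eq:three}
s^2\|d_{k+1}\|^2\le\frac{\|a_{k+1}-a_k\|^2}\theta+\beta^2(1-\theta)s^2\|d_k\|^2+\frac{\zeta^2}{1-\theta}.
\end{equation}
Define the potential
\[
\Psi_k:=\|a_k\|^2+(1-\theta)r^2(E_{k-1}+\zeta^2)+\theta^2s^2\|d_k\|^2.
\]
Add~\eqref{eq:one}, \eqref{eq:two}, and~\eqref{eq:three} with weights $1$, $(1-\theta)r^2$, and $\theta^2$. The terms $\|a_{k+1}-a_k\|^2$ cancel, and the coefficient of $\|d_k\|^2$ is at most $r^2(2s\delta+\theta^2(1-\theta)s^2)\le r^2\theta^2s^2$. As $\beta\le r\le\rho$, we obtain
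\[
\Psi_{k+1}\le\rho^2\Psi_k+2\zeta^2.
\]
The same holds at all earlier steps. Since $d_0=0$ and $\zeta\le sD$, we have $\|a_0\|\le3sD$ and $\Psi_0\le11s^2D^2$. Therefore
\[
\Psi_{k+1}\le11s^2D^2\rho^{2k+2}+2N\zeta^2\le(4sD\rho^{k+1})^2.
\]
Finally, \eqref{eq:hyp} gives $s\|u_{k+1}\|\le\|a_{k+1}\|+(1-\theta)s\|u_k\|+\zeta$. Using $\|u_k\|\le\|u_{k+1}\|+\|d_{k+1}\|$, we conclude that
\[
\theta s\|u_{k+1}\|\le\|a_{k+1}\|+s\|d_{k+1}\|+\zeta\le(5+4/\theta)sD\rho^{k+1}\le6sD\rho^{k+1}/\theta.\qedhere
\]
\end{proof}

\subsection{Proof of the complexity upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Corollary~\ref{cor:lower}. For the upper bound, we may pass to a subsequence along which $\alpha\to\alpha_\infty\in[0,\infty]$. If $\alpha_\infty\ge\pi/2$, Picard iteration suffices. Otherwise, fix $\theta\in(0,\frac14]$ and set
\[
c:=\cos\alpha,\qquad s:=\frac{\sin\alpha}{1-2\theta}.
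\]
Let $N$ be the least integer with $6\theta^{-2}\rho^N\le\varepsilon$. Since $1-\rho^2=(1-\theta)(1-r^2)$, \eqref{eq:rasym} gives
\[
N\sim\frac{\sin\alpha}{(1-\theta)(1-2\theta)}\,\Np.
\]
The method queries $x_0$ and returns it if $F(x_0)=x_0$. Otherwise, it sets $R:=7\theta^{-2}\|F(x_0)-x_0\|/(1-q)$, computes $U$ from $M$ sampled Jacobians, and takes $N$ steps of~\eqref{eq:method}.

We verify the hypotheses of Lemma~\ref{lem:method} on the event of Lemma~\ref{lem:model}. The condition $2\delta\le\theta^3s$ eventually holds because $\delta=o(\alpha)$. From $(1-q)D\le\|F(x_0)-x_0\|\le2D$ we get
\[
7\theta^{-2}D\le R\le14\theta^{-2}D/(1-q).
\]
So all points in~\eqref{eq:hyp} lie within distance $R$ of $x_0$, and $\log(R/\zeta)=o(\log n)$ by~\eqref{eq:regime}. Let $u=x-x'$ and $y=G(x)-G(x')$. If $\|u\|\le\zeta/2$, then~\eqref{eq:hyp} is immediate. Otherwise, Lemma~\ref{lem:model} gives $\angle(u,y)\le\alpha+o(\alpha)$, and $\|y\|=(1-O(\delta))\|u\|$. Unit vectors $u_0,y_0$ at angle at most $\alpha$ satisfy $\|u_0-cy_0\|\le\sin\alpha$. Hence, eventually,
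\[
\|u-cy\|\le(\sin\alpha+o(\alpha))\|u\|\le(1-\theta)s\|u\|.
\]
Thus the output satisfies~\eqref{eq:goal} with probability at least $1-2/n$.

The method makes $N+M$ queries. Since $1-q\le\delta^2$ and $\varepsilon\to0$, we have $M=O(\alpha/\delta^2)=o(\Np\sin\alpha)$. Letting $\theta\to0$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

A singular Jacobian is not needed to defeat deterministic higher-order methods: any positive distortion suffices. For randomized methods, in the regime~\eqref{eq:regime}, distortion and dimension enter through the single angle $\frac\delta2\log n$, capped at $\pi/2$. Its sine is the fraction of Picard's queries that is necessary and sufficient.

Our asymptotic formula does not cover fixed $q$ or distortion below $\sqrt{1-q}$. Theorem~\ref{thm:lower} and Lemma~\ref{lem:method} still apply there, but the cost of sampling Jacobians may no longer be negligible, and we do not know the optimal tradeoff. It is also open whether the optimal residual constant $2/(N+1)$ for nonexpansive maps improves by the same sine factor.

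\end{document}
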